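# Exact Universal Simulation from a Training Sequence of Random Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A universal simulator turns a training sequence from an unknown member of a parametric family into $n$ symbols with exactly the same law, while keeping the mutual information between input and output small. For a fixed training length $m$, Merhav and Weinberger showed that the optimum for an exponential family is governed by a lattice rank, which can far exceed the number $d$ of parameters. We study what remains of this cost when the training length is random. We treat smooth, identifiable, compactly parametrized families of stationary finite-alphabet sources that mix and forget their past exponentially fast, and we allow unlimited random bits. Identifiable hidden Markov families with positive matrices are included.

Our schemes read at most $n^{-K}$ symbols beyond $m$ on average, for any prescribed $K$. Our lower bounds hold, at interior parameters, for all stopping rules with mean at most $m+1$. If $m/n\to\beta>1$, the optimum tends to $\frac d2\log\frac{\beta}{\beta-1}$. If $m-n=\lfloor n^\rho\rfloor$ with $0<\rho<1$, it is asymptotic to
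$$\left[\tfrac d2(1-\rho)+(d^*-d)(\tfrac12-\rho)^+\right]\log n,$$
provided that $d^*<\infty$ or $\rho>1/2$. Here $d^*$ is the dimension of a linear space spanned by log-likelihood functions. If $d^*=\infty$ and $\rho<1/2$, the optimum is superlogarithmic but $n^{o(1)}$. We give a one-parameter hidden Markov family with $d^*=\infty$.

**Index Terms:** Universal simulation, mutual information, stopping rules, Bernoulli factories, hidden Markov sources.

## 1 Introduction

In the universal simulation problem of Merhav and Weinberger [12], one observes $m$ symbols of an unknown source from a known family and must produce $n\le m$ symbols with precisely the law of that source. The output should depend on the input as little as possible, in the sense of mutual information.

For memoryless exponential families and unlimited random bits, the problem is solved in [12]. The optimum is about $\frac{d'}2\log n$ when $m=n$, and $\frac{d'}2\log\frac m{m-n}+o(1)$ when $m-n\to\infty$. The integer $d'$ is the rank of a lattice associated with the sufficient statistic. It depends on rational relations among the values of that statistic, and it can equal the alphabet size minus one for a family with a single parameter.

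Later work gave an explicit scheme for a limited key [13], and studied delay constraints [11], fidelity criteria in place of exactness [14], and Markov sources of unknown order [10]. Inputs of random length were used in [16] for the different task of generating uniform random numbers. The closest result to ours concerns compression: Iri and Kosut [6] showed that quantizing the sufficient statistic replaces $d'$ by $d$ in one-to-one coding. Quantization alone cannot do this for simulation, because it changes the output law, and the bounds of [12] are exact.

We keep the law exact and relax the deadline. The simulator reads a random number $M$ of symbols, and its *overrun* is the expectation of $(M-m)^+$. The setting of [12] is that of zero overrun. For the regular families defined in Section 2, with unlimited random bits and at interior parameter values, we find the following.

- If $m/n\to\beta>1$, an overrun of $n^{-K}$ suffices to attain $\frac d2\log\frac\beta{\beta-1}$, and no stopping rule with mean at most $m+1$ does better. This holds also for curved and hidden Markov families.
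- If $m-n=\lfloor n^\rho\rfloor$, there is a transition at $\rho=1/2$. Above it, only $d$ matters. Below it, a second dimension $d^*$ enters. For memoryless sources, $d^*$ is the dimension of the smallest exponential family that contains the given one.
- If $m=n$ and $d^*<\infty$, any fixed overrun $\epsilon\in(0,1/2]$ gives an optimum asymptotic to $\frac{d^*}2\log n$.

Exponential families have $d^*=d$. For them, a random training length therefore improves the bounds of [12] by exactly the factor $d'/d$ in each of these regimes. One case is not settled: when $d^*=\infty$ and $\rho\le1/2$ (or $m=n$), our upper and lower bounds do not match. We make no claim of computational efficiency.

The converses rest on the fact that an exact simulator must nearly preserve the whole log-likelihood function of its input. The schemes resample within classes of words whose log-likelihood functions are close, and remove the resulting bias on a rare event.

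Several ingredients are borrowed. The classes extend the quantized types of [6], and resampling given an approximately sufficient statistic appears in [1]. Our bias reduction uses the sample-splitting Taylor estimator of Koltchinskii and Li [9]. Removing a bias by repeatedly sampling a residual is the idea of the Bernoulli factory of Keane and O'Brien [7], whose speed was related to smoothness in [15] and [5]. Here we need a version for dependent data, with relative errors that are uniform over exponentially many outputs.

Section 2 states the problem and the assumptions. Section 3 treats $n=m$, and Section 4 treats $n<m$. Section 5 discusses hidden Markov sources and the number of random bits. The lemmas are proved in the appendices.

## 2 Notation, Preliminaries, and Problem Formulation

Let $\mathcal A$ be a finite alphabet, and let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. For $\theta\in\Theta$, let $P_\theta$ be a stationary source $X_1,X_2,\ldots$ over $\mathcal A$. We assume that the probability of each word $w$ is positive and infinitely differentiable in $\theta$. Put
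$$\ell_w(\theta)=\ln P_\theta(w),\qquad \ell_{a|v}=\ell_{va}-\ell_v .$$

For a function $f$ on $\Theta$, let $\|f\|_k=\max_{0\le j\le k}\sup_\Theta|D^jf|$, and let $[f]_k$ be the same maximum over $1\le j\le k$. Information is measured in bits. The letters $c,C$ denote positive constants that may change from line to line. They, and the $O(\cdot)$ terms, may depend on the family and on fixed quantities such as orders of derivatives, but not on $n$ or on the words involved.

The family is *regular* if the following hold for some $\gamma<1$, uniformly in $\theta$.

**R1 (forgetting).** For every $k$, $\|\ell_{a|uv}-\ell_{a|v}\|_k\le C_k\gamma^{|v|}$ for all letters $a$ and all words $u,v$, possibly empty.

**R2 (mixing).** The probability of seeing $u$, then $g$ arbitrary symbols, then $v$, is $P_\theta(u)P_\theta(v)(1+O(\gamma^g))$.

**R3 (identifiability).** For some $t$, the vector $\mu(\theta)=(P_\theta(w))_{w\in\mathcal A^t}$ satisfies $\pi(\mu(\theta))=\theta$ for a smooth map $\pi:\mathbb R^{\mathcal A^t}\to\mathbb R^d$.

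Memoryless families satisfy R1 and R2 trivially. Sources with memory are discussed in Section 5.

Let $w^{\times j}$ be the word $w$ repeated $j$ times. By R1, the limit
$$\lambda_w=\lim_{j\to\infty}(\ell_{w^{\times(j+1)}}-\ell_{w^{\times j}})$$
exists in every norm $\|\cdot\|_k$, and $\lambda_{w^{\times j}}=j\lambda_w$. Let $\mathcal E$ be the linear span of $\{\lambda_w-\lambda_{w'}:|w|=|w'|\}$, taken modulo constant functions, and define
$$d^*=\dim\mathcal E .$$
For memoryless sources, $\lambda_w=\ell_w$, and $\mathcal E$ is spanned by the functions $\ln[P_\theta(a)/P_\theta(a')]$.

A *scheme* has an unlimited supply of random bits, the *key*, independent of the source. It reads $X_1,X_2,\ldots$ up to a stopping time $M$, which may depend on the key, and outputs $Y^n\in\mathcal A^n$. We require:

**C1.** The scheme does not depend on $\theta$.

**C2.** For every $\theta\in\Theta$, $M$ is almost surely finite and $\Pr\{Y^n=y\}=P_\theta(y)$ for all $y\in\mathcal A^n$.

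Its cost is $I(X^M;Y^n)$, where $X^M$ is the word read, including its length. It has *overrun $\epsilon$ beyond $m$* if $\mathbf E_\theta(M-m)^+\le\epsilon$ for all $\theta$. Each upper bound below is attained by one scheme for all $\theta$ at once.

The next lemma, proved in Appendix A, collects the consequences of regularity that we need.

**Lemma 1.** *For a regular family, uniformly in $\theta,\theta'\in\Theta$ and with $h=\theta'-\theta$:*

*(a) $\|\ell_{uv}-\ell_u\|_k\le C|v|$, $\|\ell_{uv}-\ell_u-\ell_v\|_k\le C$, and $\|\lambda_w-\ell_w\|_k\le C$. If two words $y,y'$ of equal length differ in $j$ places, then $\|\ell_y-\ell_{y'}\|_k\le Cj$.*

*(b) Under $P_\theta$, the value at $\theta'$ of $\ell_{X^n}$, or of any fixed partial derivative of it, has centered $L_q$ norm $O(\sqrt n)$ for each fixed $q$.*

*(c) There are matrices $J(\theta)\succeq cI$ such that $\mathrm{Cov}_\theta\,\nabla\ell_{X^n}(\theta')=n[J(\theta)+O(|h|)]+O(1)$. Under $P_\theta$, $n^{-1/2}\nabla\ell_{X^n}(\theta)$ converges in law to $\mathcal N(0,J(\theta))$.*

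*(d) For every stopping time $M$ of finite mean,*
$$\mathbf E_\theta[\ell_{X^M}(\theta)-\ell_{X^M}(\theta')]=\bar D(\theta,\theta')\,\mathbf E_\theta M+O(|h|^2),$$
*where $0\le\bar D(\theta,\theta')=\frac12h^TJ(\theta)h+O(|h|^3)$ and the constants do not depend on $M$.*

The map $f\mapsto\nabla f(\theta)$ sends $\mathcal E$ onto $\mathbb R^d$. Otherwise, by (a), some nonzero linear combination of the coordinates of $\nabla\ell_{X^n}(\theta)$ would have bounded variance, contrary to (c). In particular, $d^*\ge d$.

## 3 The Case $n=m$

### 3.1 Main Theorem

We state the lower bound for a general mean training length, since it will also serve in Section 4.

**Theorem 1.** *Let the family be regular.*

*(a) Fix an interior point $\theta$ and an integer $k$ with $d\le k\le d^*$. Every scheme with $\mathbf E_\theta M\le n+r$, where $r\ge1$, satisfies*
$$I(X^M;Y^n)\ge\frac k2\log n-\Big(k-\frac d2\Big)\log r-O(\log\log n).\tag{1}$$

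*(b) If $d^*<\infty$, then for every $\epsilon\in(0,1/2]$ there is a scheme with overrun $\epsilon$ beyond $n$ such that, for all $\theta$,*
$$I(X^M;Y^n)\le\frac{d^*}2\log n+O\Big(\log\frac1\epsilon\Big).$$

*(c) Whatever the value of $d^*$, for all $K,\eta>0$ and all large $n$ there is a scheme with overrun $n^{-K}$ beyond $n$ such that $I(X^M;Y^n)\le n^\eta$ for all $\theta$.*

*Comment:* For fixed $\epsilon$ and finite $d^*$, parts (a) and (b) agree to within $O(\log\log n)$. If $d^*=\infty$, then $k$ is arbitrary in (1), so with $r=1$ the cost exceeds every multiple of $\log n$.

The converse uses two lemmas, proved in Appendix A. The first says that the log-likelihood function of the output is close to that of the input. The second says that this function has large entropy.

**Lemma 2.** *Let $\theta$ be interior and $\mathbf E_\theta M\le n+r$, with $r\ge1$. Define*
$$\Delta(\theta')=[\ell_{X^M}(\theta')-\ell_{X^M}(\theta)]-[\ell_{Y^n}(\theta')-\ell_{Y^n}(\theta)],\qquad Z=\nabla\Delta(\theta).$$
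*Then $\mathbf E_\theta|\Delta(\theta')|\le Cr$, $\mathbf E_\theta[Z|Y^n]=0$, and $\mathbf E_\theta(z\cdot Z)^2\le r\,z^TJ(\theta)z+C|z|^2$ for all $z\in\mathbb R^d$.*

**Lemma 3.** *Let $\Phi$ be a linear map into $\mathbb R^k$ that is bounded with respect to $[\cdot]_1$ and sends $\mathcal E$ onto $\mathbb R^k$. Then, with rounding taken coordinatewise,*
$$H(\lfloor\Phi(\ell_{X^n})\rfloor)\ge\tfrac k2\log n-O(\log\log n).$$

For the direct part, call a family $\{Q_\theta\}$ of positive distributions on a finite set *$L$-smooth* if $|D^k\ln Q_\theta(y)|\le L^k$ for all $\theta$, all $y$, and $1\le k\le40$. The following exact sampler is constructed in Appendix C.

**Lemma 4.** *There is a constant $L_0$ with the following property. Let $\{Q_\theta\}$ be $L$-smooth for an integer $L\ge L_0$, and suppose that a word $u$ has been read. One can read a further stretch, of mean length at most $L^5+1$, and output a sample whose law given $u$ is exactly $Q_\theta$, for every $\theta$. The length of the stretch is determined by a level $j\ge0$, drawn from the key, with $\mathbf Ej\le1$. Given the level and the data, the probability of the output $y$ is at most $(3/2)^{j+1}\max_\theta Q_\theta(y)$.*

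*Proof of Theorem 1.* For part (a), recall that the gradient at $\theta$ maps $\mathcal E$ onto $\mathbb R^d$. The functionals $f\mapsto f(\theta')-f(\theta)$ separate the elements of $\mathcal E$. We can therefore choose points $\theta_i$ so that
$$\Phi(f)=\big(\nabla f(\theta),\,f(\theta_1)-f(\theta),\ldots,f(\theta_{k-d})-f(\theta)\big)$$
maps $\mathcal E$ onto $\mathbb R^k$. Let $V=\Phi(\ell_{Y^n})$ and $V'=\Phi(\ell_{X^M})$. Then
$$I(X^M;Y^n)\ge H(\lfloor V\rfloor)-\sum_{i=1}^kH(\lfloor V_i\rfloor-\lfloor V_i'\rfloor).$$
By Lemma 2, $\mathbf E|V_i-V_i'|$ is $O(\sqrt r)$ for $i\le d$ and $O(r)$ for $i>d$. An integer variable whose mean absolute value is at most $a\ge1$ has entropy at most $\log a+O(1)$. The sum is thus at most $(\frac d2+k-d)\log r+O(1)$. By C2, Lemma 3 applies to $V$, and (1) follows.

All our schemes partition $\mathcal A^n$ into classes. Write $T$ for the class of the output, and $Q_\theta=P_\theta(\cdot|T)$. Let $\Xi$ be a random variable that determines the word read and the partition, and let $W$ be the law of the output given $(\Xi,T)$. The mutual information is at most the expected divergence of the law of $Y^n$ given $\Xi$ from $P_\theta$. The chain rule then gives
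$$I(X^M;Y^n)\le\mathbf E[-\log P_\theta(T)]-H(T|\Xi)+\mathbf ED(W\|Q_\theta).\tag{2}$$
This inequality does not require C2.

Suppose that $[\ell_y-\ell_{y'}]_{40}\le\delta$ whenever $y$ and $y'$ share a class, where $\delta$ is small. Fix $\theta^\circ\in\Theta$. Within a class,
$$Q_\theta(y)=Q_{\theta^\circ}(y)(1+e_y(\theta)),\qquad\|e_y\|_{40}\le\sigma/2,$$
where $\sigma=C\delta<1$. Hence
$$Q_\theta=(1-\sigma)Q_{\theta^\circ}+\sigma R_\theta,\qquad R_\theta(y)=Q_{\theta^\circ}(y)(1+e_y(\theta)/\sigma),$$
and $\{R_\theta\}$ is $L$-smooth for a constant $L$.

The scheme reads $X^n$ and finds its class. With probability $1-\sigma$ it draws from $Q_{\theta^\circ}$. Otherwise it draws from $R_\theta$, using Lemma 4. Given $X^n$, the output has law $Q_\theta$, so C2 holds. The overrun is $O(\delta)$. Let $\Xi$ consist of the word read, the branch, and the level $j$ (taken as zero in the first branch). Since $W\le C(3/2)^jQ_\theta$, inequality (2) yields
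$$I(X^M;Y^n)\le H(T)+O(1).\tag{3}$$

For part (b), take $\delta=c\epsilon$ and fix a word $y^\circ\in\mathcal A^n$. Let the class of $y$ record the cell of $\lambda_y-\lambda_{y^\circ}$ in a grid of mesh $c\delta$ on $\mathcal E$, together with the first and last $b=\lceil C\log(1/\delta)\rceil$ symbols of $y$.

The function $\ell_y-\lambda_y$ is a sum of $n$ differences of conditional log-probabilities. By R1, the terms beyond the $b$th contribute $O(\gamma^b)$ in total, and each of the others is determined by the recorded symbols to within $O(\gamma^b)$. Thus the partition has the required property.

We may use differences of point values as coordinates on $\mathcal E$. By Lemma 1(a,b), each coordinate of $\lambda_{X^n}-\lambda_{y^\circ}$ has variance $O(n)$. Hence $H(T)\le d^*\log(\sqrt n/\delta)+O(b)$, and (3) proves (b).

For part (c), take an $n^{-\eta}$-net of $\Theta$ with $O(n^{d\eta})$ points. Suppose that the partial derivatives of $\ell_y-\ell_{y'}$ of orders $j_0,\ldots,k$ are at most $\delta$ in absolute value on the net. Since $\|\ell_y\|_{k+1}\le Cn$, Taylor's formula gives, for $s\le k$,
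$$\sup_\Theta|D^j(\ell_y-\ell_{y'})|\le C\delta+Cn^{1-\eta(k+1-s)},\qquad j_0\le j\le s.\tag{4}$$
Take $j_0=1$, $s=40$, $\delta=n^{-K-1}$, and $k$ large. Define the classes by quantizing these derivatives with step $\delta$. The logarithm of the number of classes is $O(n^{d\eta}\log n)$. As $\eta$ is arbitrary, (3) proves (c). □

### 3.2 Comparison with a Fixed Training Length

Consider the following example, given in [12] for three letters. The source is memoryless with $P_\theta(a)\propto e^{\theta\tau_a}$, where $\theta$ ranges over an interval and the numbers $\tau_a-\tau_0$, $a\ne0$, are linearly independent over the rationals. Here $d=d^*=1$ and $d'=|\mathcal A|-1$.

With no overrun, the optimum is $\frac{|\mathcal A|-1}2\log n+O(1)$ by [12]. With an arbitrarily small constant overrun, Theorem 1 achieves $\frac12\log n+O(1)$.

## 4 The Case $n<m$

When $m-n$ grows as a power of $n$, an overrun of $n^{-K}$, for any $K$, is enough. We first construct schemes of fixed length whose output law has a very small relative error, and then correct them.

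### 4.1 Sublinear Surplus of Training Data

Define
$$\kappa(\rho)=\begin{cases}\frac d2(1-\rho)+(d^*-d)(\frac12-\rho),&0<\rho<\frac12,\\[2pt] \frac d2(1-\rho),&\frac12\le\rho<1.\end{cases}$$

**Theorem 2.** *Let the family be regular, and let $m=n+\lfloor n^\rho\rfloor$ with $0<\rho<1$.*

*(a) At an interior point $\theta$, every sequence of schemes with $\mathbf E_\theta M\le m+1$ satisfies $\liminf I(X^M;Y^n)/\log n\ge\kappa(\rho)$.*

*(b) Suppose that $d^*<\infty$ or $\rho>1/2$. For every $K>0$, there are schemes with overrun $n^{-K}$ beyond $m$ such that $I(X^M;Y^n)\le(\kappa(\rho)+o(1))\log n$, uniformly in $\theta$.*

*Comment:* For the ternary memoryless family $P_\theta\propto(1,e^\theta,e^{\theta^2})$, we have $d=1$ and $d^*=2$. The slope of $\kappa$ changes from $-3/2$ to $-1/2$ at $\rho=1/2$.

Fix an integer $s\ge2$. An *$N$-probe* is a stretch of the training sequence made of $sN$ blocks of length $t$, each preceded by $\lceil\ln^2N\rceil$ unused symbols. Its length is $O(N\ln^2N)$. A probe is *ideal* if its blocks are i.i.d. with law $\mu(\theta)$ and independent of the past. By R2, the conditional law of the blocks given the past is the ideal law times $1+O(N^{-K})$, for every $K$.

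Split the blocks into $s$ batches of $N$, with empirical distributions $\hat\mu_0,\ldots,\hat\mu_{s-1}$. Let $\hat\theta$ be the point of $\Theta$ nearest to $\pi(\hat\mu_0)$.

Call a family on a finite set *$L$-flat at $\theta_0$* if it can be written as $Q_\theta(y)\propto e^{f_y(\theta)}$, where for all $y$
$$|\nabla f_y(\theta_0)|\le L,\qquad\sup_\Theta|D^kf_y|\le L^k\quad(2\le k\le s).$$
The next two lemmas are proved in Appendices B and C, respectively.

**Lemma 5.** *Let $L\ge1$ and $N\ge C_0L^2$, where $C_0$ is a sufficiently large constant. Let $\{Q_\theta\}$ be $L$-flat at $\theta_0$. From $\hat\mu_1,\ldots,\hat\mu_{s-1}$ one can compute a distribution $W\le\frac32Q_{\theta_0}$ such that, for an ideal probe, all $\theta$ and $y$, and $x=L|\theta-\theta_0|$,*
$$\left|\frac{\mathbf E_\theta W(y)}{Q_\theta(y)}-1\right|\le C\big(x^se^{2x^2}+e^{-cN/L^2}\big),\qquad\mathbf E_\theta D(W\|Q_\theta)\le C\Big(x+x^2+\frac L{\sqrt N}\Big).$$
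*The constants do not depend on $\{Q_\theta\}$. For $\theta_0=\hat\theta$, the two right-hand sides have means $O((L^2/N)^{s/2})$ and $O(L/\sqrt N)$.*

**Lemma 6.** *Let $K>0$, $K'=2K+12$, and $m'\le n^2$. Suppose that a channel from $\mathcal A^{m'}$ to $\mathcal A^n$, fed with $X^{m'}$, has output law $P_\theta(y)(1+O(n^{-K'-1}))$, uniformly in $\theta$ and $y$. Then for large $n$ there is a scheme with overrun $n^{-K}$ beyond $m'$ whose cost exceeds the mutual information of the channel by at most $o(1)$, uniformly in $\theta$.*

*Proof of Theorem 2.* Part (a) follows from (1). Take $k=d$ if $\rho\ge1/2$. Otherwise take $k=d^*$, or $k$ arbitrarily large if $d^*=\infty$.

For part (b), fix a small $\eta>0$, and set
$$N=\lceil n^{\rho-\eta}\rceil,\qquad L^2=n^{\rho-2\eta},\qquad s\ge2(K'+1)/\eta.$$

*The resampling step.* Suppose that we have produced, from the data read so far, a word $Y'$ of length $n$ with law $P_\theta(y)(1+O(n^{-K'-1}))$. In the present proof, $Y'=X^n$.

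Read an $N$-probe, and draw $\omega$ uniformly from $[0,1]$. Choose a partition $\Pi=\Pi(\hat\theta,\omega)$ of $\mathcal A^n$ for which the conditional family in every class is $L$-flat at $\hat\theta$. Let $T$ be the class of $Y'$. Draw the output from the distribution $W$ that Lemma 5 provides for this class.

Up to a factor $1+O(n^{-K'-1})$, the word $Y'$ has law $P_\theta$ and the probe is ideal. Under that idealized law, the probability of the output $y$ given $(\hat\theta,\omega)$ is $P_\theta(y)\,\mathbf E_\theta W(y)/Q_\theta(y)$. Averaging over $(\hat\theta,\omega)$ with Lemma 5 shows that the hypothesis of Lemma 6 holds.

Now apply (2), where $\Xi$ consists of $\omega$ and all the data read. The integrands in its first and last terms are $O(n)$, so these terms can be evaluated under the idealized law at a cost of $o(1)$. After the correction of Lemma 6, we obtain
$$I(X^M;Y^n)\le\mathbf E\,H_\theta(\Pi)-H(T|\Xi)+o(1),\tag{5}$$
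where $H_\theta(\Pi)$ is the entropy of the partition under $P_\theta$. With $Y'=X^n$, the uncorrected channel reads $n+O(N\ln^2N)\le m$ symbols. It remains to choose $\Pi$.

*The case $d^*<\infty$ and $\rho\le1/2$.* Record the cell of $\lambda_y-\lambda_{y^\circ}$ in a grid of mesh $cL^2$ on $\mathcal E$, and the cell of its gradient at $\hat\theta$ in a grid of mesh $cL$. Flatness follows from Lemma 1(a).

By Lemma 1(b), the first cell has entropy at most $d^*\log(\sqrt n/L^2)+O(1)$. Given the first cell, the second takes $O(L^d)$ values. Hence
$$H_\theta(\Pi)\le d^*\log\frac{\sqrt n}{L^2}+d\log L+O(1)=(\kappa(\rho)+O(\eta))\log n .$$

*The case $\rho>1/2$.* Take $(d+2)\eta<\rho-\frac12$. Record the cell of $\nabla\ell_y(\hat\theta)$ in a grid of mesh $\Lambda=L/\sqrt d$. Also record $\lfloor\xi/(cL^2)+\omega\rfloor$ for every partial derivative $\xi$ of $\ell_y$, of order $2,\ldots,k$, at every point of an $n^{-\eta}$-net. For large $k$, flatness follows from (4) with $j_0=2$.

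Each of these $O(n^{d\eta})$ additional integers takes $O(n)$ values. It differs from $\lfloor\mathbf E_\theta\xi/(cL^2)+\omega\rfloor$ with probability at most $\mathbf E_\theta|\xi-\mathbf E_\theta\xi|/(cL^2)=O(\sqrt n/L^2)$. By Fano's inequality, their joint entropy given $\omega$ is $O(n^{d\eta+1/2}L^{-2}\log n)=o(1)$. Therefore
$$\mathbf E\,H_\theta(\Pi)\le\mathbf E\,H_\theta\big(\lfloor\nabla\ell_{X^n}(\hat\theta)/\Lambda\rfloor\big)+o(1),\tag{6}$$
where $\hat\theta$ is held fixed inside the entropy. By Lemma 1(b), the right-hand side is at most $d\log(\sqrt n/L)+O(1)=(\kappa(\rho)+d\eta)\log n+O(1)$.

In both cases, we drop the negative term in (5) and let $\eta\to0$ sufficiently slowly. □

### 4.2 Linear Surplus of Training Data

When $m-n$ is proportional to $n$, we can identify the limiting cost for every regular family.

**Theorem 3.** *Let the family be regular, and let $m/n\to\beta\in(1,\infty]$. Put $I_{\min}=\frac d2\log\frac\beta{\beta-1}$, with $I_{\min}=0$ if $\beta=\infty$.*

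*(a) At an interior point $\theta$, every sequence of schemes with $\mathbf E_\theta M\le m+1$ satisfies $\liminf I(X^M;Y^n)\ge I_{\min}$.*

*(b) For every $K>0$, there are schemes with overrun $n^{-K}$ beyond $m$ such that $I(X^M;Y^n)\le I_{\min}+o(1)$, uniformly in $\theta$.*

*Comment:* In the example of Subsection 3.2, the limit with zero overrun is $(|\mathcal A|-1)I_{\min}$, by [12].

*Proof.* Write $J=J(\theta)$. For part (a), we may assume $\beta<\infty$. Let
$$S_n=(nJ)^{-1/2}\nabla\ell_{Y^n}(\theta),\qquad S_n'=(nJ)^{-1/2}\nabla\ell_{X^M}(\theta).$$
By Lemmas 1(c) and 2, we have $\mathbf E|S_n|^2\to d$, $\mathbf E[S_n'-S_n|Y^n]=0$, and $\mathbf E|S_n'-S_n|^2\le d(\beta-1)+o(1)$. Consequently,
$$\mathbf E|S_n-S_n'/\beta|^2\le d(1-1/\beta)^2+d(\beta-1)/\beta^2+o(1)=d(1-1/\beta)+o(1).$$

Pass to a subsequence that attains the lower limit of the cost and along which $(S_n,S_n')$ converges in law to some $(S,S')$. Then $S$ is standard Gaussian, and $\mathbf E|S-S'/\beta|^2\le d(1-1/\beta)$. The Gaussian rate-distortion bound gives $I(S;S')\ge I_{\min}$. Data processing and the lower semicontinuity of mutual information prove (a).

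For part (b), we use the negative term in (5), by giving $Y'$ a gradient that remains random given the data. Fix integers $0<p<q$ with $q/p<\beta$, and put
$$B=p\lfloor n^{1/5}\rfloor,\qquad g=\lceil\ln^2n\rceil,\qquad b=\lfloor n/B\rfloor-g.$$

*Construction.* Mark $B$ intervals of length $b$ in $\{1,\ldots,n\}$, separated by gaps of length $g$. Read $qB/p$ training blocks of length $b$, also separated by gaps of length $g$. Divide them into groups of $q$. From each group, independently, select $p$ blocks uniformly without replacement, and write the selected blocks into the marked intervals. By R2, their law agrees with the corresponding marginal of $P_\theta$ up to a relative error smaller than every power of $n$.

There are $O(Bg)$ positions left to fill. By Lemma 1(a), their conditional law given the marked intervals is $n^{1/4}$-flat at every point. Fill them using Lemma 5 and an $\lceil n^{3/4}\rceil$-probe. For large $s$, the resulting word $Y'$ has law $P_\theta(y)(1+O(n^{-K'-1}))$.

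Now apply the resampling step with a new probe and with the second partition in the proof of Theorem 2, setting $\rho=1$ and $\eta=1/(20d)$. From here on, $\hat\theta$ is the estimate from this last probe. Inequalities (5) and (6) hold as before. The uncorrected channel reads at most $(q/p)n+o(n)\le m$ symbols.

*The first term of (5).* By Hoeffding's inequality, $|\hat\theta-\theta|\le n^{-1/4}$ except with probability smaller than every power of $n$. For such $\hat\theta$, the vector $V=\nabla\ell_{X^n}(\hat\theta)$ has covariance $n(J+o(1))$.

The entropy of $\lfloor V/\Lambda\rfloor$ equals the differential entropy of its sum with an independent uniform point of the unit cube. This sum is within distance $\sqrt d$ of $V/\Lambda$, and $\sqrt n/\Lambda\to\infty$. The Gaussian maximum entropy bound and (6) give
$$\mathbf E\,H_\theta(\Pi)\le\tfrac12\log\det(2\pi e\,nJ/\Lambda^2)+o(1).\tag{7}$$

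*The second term of (5).* By Lemma 1(a), $\nabla\ell_{Y'}(\hat\theta)=U+O(Bg)$, where $U$ is the sum of the gradients at $\hat\theta$ of the selected blocks. Given $\Xi$, the vector $U$ is a sum of $B/p$ independent vectors, one for each group. Let $\Sigma$ be its conditional covariance, and let $\Gamma$ be the sum of the conditional centered third absolute moments of these vectors.

In estimating $\Sigma$ and $\Gamma$, R2 lets us treat the training blocks as i.i.d. and independent of $\hat\theta$. A group contributes to $\Sigma$ the unbiased sample covariance of its $q$ gradients, multiplied by $p(1-p/q)$. For $|\hat\theta-\theta|\le n^{-1/4}$, Lemma 1(b,c) therefore shows that $\Sigma$ has mean $n(1-p/q)(J+o(1))$, that its entries have standard deviation $O(b\sqrt B)=O(n^{9/10})$, and that $\Gamma$ has mean $O(Bb^{3/2})=O(n^{3/2-1/10})$. Thus, with probability $1-O(n^{-c})$,
$$\Sigma=n(1-p/q)(J+o(1)),\qquad\Gamma\le n^{3/2-1/11}.\tag{8}$$

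Bentkus's theorem [2] states that if independent centered vectors $\xi_i\in\mathbb R^d$ have a sum with identity covariance, then on every convex set the law of the sum differs from the standard Gaussian law by at most $Cd^{1/4}\sum_i\mathbf E|\xi_i|^3$.

On the event (8), apply it to a cell of the grid, enlarged or shrunk by $O(Bg)$. Since $Bg/\sqrt n=o(n^{-1/11})$, the conditional probability that $\nabla\ell_{Y'}(\hat\theta)$ lies in a given cell is within $O(n^{-1/11})$ of the probability of that cell under $\mathcal N(\mathbf E[U|\Xi],\Sigma)$.

There are $O(n^{1/20}\ln^dn)$ cells within distance $\sqrt n\ln n$ of the mean. Their total contributions to the entropies of the two cell distributions therefore differ by $o(1)$. The other cells contribute $o(1)$ to the entropy of the Gaussian cell distribution, which by Jensen's inequality is at least $\frac12\log\det(2\pi e\Sigma/\Lambda^2)$. The class $T$ determines the cell, and the failure of (8) costs only $O(n^{-c}\log n)$. Hence
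$$H(T|\Xi)\ge\tfrac12\log\det\big(2\pi e\,n(1-p/q)J/\Lambda^2\big)-o(1).\tag{9}$$

Substituting (7) and (9) into (5) gives $I(X^M;Y^n)\le-\frac d2\log(1-p/q)+o(1)$, uniformly in $\theta$. Let $q/p$ tend to $\beta$ sufficiently slowly. □

## 5 Sources with Memory and the Number of Random Bits

### 5.1 Hidden Markov Sources

We use the interpolation inequality
$$\|f\|_k\le C\|f\|_0^{1-k/s}\|f\|_s^{k/s},\qquad0\le k\le s.\tag{10}$$
To see it, shrink $\Theta$ about a given point by a factor $\tau\le1$, and compare $f$ with its Taylor polynomial on the smaller set. Equivalence of norms on polynomials gives $|D^kf|\le C(\tau^{-k}\|f\|_0+\tau^{s-k}\|f\|_s)$, and one optimizes over $\tau$.

Let $P_\theta(w)=\nu A_{w_1}\cdots A_{w_{|w|}}\mathbf 1$, where the matrices $A_a(\theta)$ have strictly positive smooth entries, and their sum is stochastic with stationary vector $\nu(\theta)$. Assumption R2 follows from geometric convergence of the hidden chain. For $k=0$, R1 follows from Birkhoff's theorem [3] that a positive matrix strictly contracts Hilbert's projective metric.

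For the derivatives, note that $P_\theta(w)$ is a sum of products of $|w|+1$ positive smooth factors, so $\|\ell_w\|_{2k}\le C(|w|+1)^{2k}$. By (10), for letters $a,a'$,
$$\|\ell_{a|a'v}-\ell_{a|v}\|_k\le C\gamma^{|v|/2}(|v|+1)^k.$$
Telescoping gives R1 with $\gamma^{1/3}$ in place of $\gamma$. Every such family that satisfies R3 is therefore regular.

*Example.* Let $\mathcal A=\{0,1\}$, $\Theta=[\frac14,\frac34]$, and
$$A_1=\frac14\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad A_0=\frac14\begin{pmatrix}1\\2\end{pmatrix}\begin{pmatrix}\theta&1-\theta\end{pmatrix}.$$
Since $P_\theta(0|0)=(2-\theta)/4$, R3 holds with $t=2$. The function $\lambda_1$ is constant, and
$$\lambda_{1^{\times j}0}(\theta)=\ln(\theta a_j+(1-\theta)b_j)+\text{const},$$
where $(a_j,b_j)^T=(4A_1)^j(1,2)^T$. The ratios $a_j/b_j=\frac12,\frac43,\frac{11}7,\ldots$ increase strictly and never equal one. The derivatives of these functions thus have distinct poles, so $d^*=\infty$.

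For this family, with overrun $n^{-K}$ and at interior points, the optimal cost is asymptotic to $\frac{1-\rho}2\log n$ when $\rho>1/2$. It exceeds every multiple of $\log n$ when $\rho<1/2$.

### 5.2 The Number of Random Bits

In all our schemes, $M$ is determined by the key alone, so it can be drawn before any data are seen, and $H(M)=O(1)$. Knuth and Yao [8] showed that a discrete distribution can be sampled with an expected number of fair bits at most its entropy plus two. Apply this first to $M$, and then to $Y^n$ given $X^M$. The expected key length is at most $H(Y^n)+O(1)$, which by R1 equals $nH+O(1)$, where $H$ is the entropy rate.

The key rate $H$ found in [12] thus suffices on average. We do not treat a key of fixed length.

## Appendix A

*Proof of Lemma 1.* Part (a) follows by writing each log-probability as a sum of conditional log-probabilities and summing the geometric bounds of R1.

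Suppose that a function $\psi$ of words satisfies
$$|\psi(uv)-\psi(v)|\le\alpha\gamma^{|v|}\quad\text{for all }u,v.\tag{A.1}$$
By stationarity, $\mathbf E\psi(X^i)$ converges geometrically to a limit $\bar\psi$. Replacing a word by its last $\lfloor j/2\rfloor$ symbols and using R2, we get
$$|\mathbf E[\psi(X^{i+j})|X^i]-\bar\psi|\le C\alpha\gamma^{j/2}.$$
Thus $G_i=\sum_{j\ge1}(\mathbf E[\psi(X^{i+j})|X^i]-\bar\psi)$ is $O(\alpha)$, and
$$\sum_{j=1}^i(\psi(X^j)-\bar\psi)+G_i\tag{A.2}$$
is a martingale with increments $O(\alpha)$.

For part (b), let $\psi(va)$ be the relevant derivative of $\ell_{a|v}$ at $\theta'$, with $\psi=0$ on the empty word. Apply Azuma's inequality to (A.2).

For part (c), note that $\nabla\ell_{X^n}(\theta)$ is a martingale with bounded increments. The conditional covariance of an increment, as a function of the past, satisfies (A.1). Let $J(\theta)$ be its limiting mean. Then (A.2) gives the covariance formula for $h=0$, as well as the convergence of conditional covariances required by the martingale central limit theorem. By (b), $\nabla\ell_{X^n}(\theta')-\nabla\ell_{X^n}(\theta)$ has centered $L_2$ norm $O(|h|\sqrt n)$, which gives the formula for general $h$.

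Let $\hat\mu$ be the sliding-window empirical distribution of the $t$-blocks of $X^n$. It has mean $\mu(\theta)$, and covariance $O(1/n)$ by R2. Since $D\mu(\theta)z=\mathrm{Cov}(\hat\mu,z\cdot\nabla\ell_{X^n}(\theta))$, the Cauchy–Schwarz inequality gives $|D\mu(\theta)z|^2\le Cz^TJ(\theta)z$ in the limit. By R3, $|D\mu(\theta)z|\ge c|z|$. Hence $J(\theta)\succeq cI$.

For part (d), let $\psi(v)$ be the divergence, in nats, of $P_\theta(\cdot|v)$ from $P_{\theta'}(\cdot|v)$. Then
$$\psi(v)=-\int_0^1(1-\tau)\sum_aP_\theta(a|v)\,D^2\ell_{a|v}(\theta+\tau h)[h,h]\,d\tau .$$
Thus (A.1) holds with $\alpha=C|h|^2$, and $\bar\psi=\frac12h^TJ(\theta)h+O(|h|^3)$. The expectation in (d) equals $\mathbf E\sum_{j=0}^{M-1}\psi(X^j)$. Optional stopping in (A.2) completes the proof. □

*Proof of Lemma 2.* The probability that the scheme reads exactly $x$ and outputs $y$ is $P_\theta(x)$ times a factor that does not depend on $\theta$. Condition C2 at $\theta$ and at $\theta'$ therefore gives
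$$\mathbf E_\theta[e^{\Delta(\theta')}|Y^n]=1.\tag{A.3}$$
Let $\varphi(x)=e^x-1-x$ and $h=\theta'-\theta$. By (A.3) and Lemma 1(d), applied to $M$ and to the constant time $n$,
$$\mathbf E_\theta\varphi(\Delta(\theta'))=-\mathbf E_\theta\Delta(\theta')\le r\bar D(\theta,\theta')+C|h|^2.\tag{A.4}$$
The first claim follows because $|x|\le\varphi(x)+1$. For the third, put $h=\tau z$, divide (A.4) by $\tau^2/2$, and apply Fatou's lemma as $\tau\downarrow0$.

For the second, let $u_\tau=e^{\Delta(\theta+\tau z)}-1$ with $|z|=1$. Since $\varphi(\Delta(\theta+\tau z))\ge c\min\{u_\tau^2,|u_\tau|\}$, (A.4) implies
$$\mathbf E\big[|u_\tau/\tau|;\,|u_\tau/\tau|>a\big]\le Cr(1/a+\tau)\quad\text{for all }a>0.$$
The pointwise convergence $u_\tau/\tau\to z\cdot Z$ therefore holds in $L_1$. By (A.3), $\mathbf E_\theta[z\cdot Z|Y^n]=0$. □

*Proof of Lemma 3.* By Lemma 1(a), there is a constant $C_1$ such that, for all words,
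$$|\Phi(\ell_{uwv}-\ell_{uw'v})-\Phi(\lambda_w-\lambda_{w'})|\le C_1.$$
Choose $k$ pairs with $|w_i|=|w_i'|$ for which the vectors $\Phi(\lambda_{w_i}-\lambda_{w_i'})$ form a basis. Replacing the words by repetitions, we may assume that they all have one length $b$, and that
$$\max_i|z\cdot\Phi(\lambda_{w_i}-\lambda_{w_i'})|\ge(C_1+1)|z|\quad\text{for all }z.\tag{A.5}$$

Mark $B=\lfloor n/(b+g)\rfloor$ slots of length $b$, separated by gaps of length $g=\lceil\ln^2n\rceil$. Condition on all symbols outside the slots, and fix a reference word $y^\circ$ that agrees with them. Let $F_j(w)$ be the change in $\ell_{y^\circ}$ when the content of slot $j$ alone is replaced by $w$. These functions are bounded in $\|\cdot\|_1$.

A window of length $g$ meets at most one slot. Truncating each conditional log-probability to such a window and using R1, we find that the word $y$ with slot contents $v_1,\ldots,v_B$ satisfies
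$$\Big\|\ell_y-\ell_{y^\circ}-\sum_jF_j(v_j)\Big\|_1=O(n^2\gamma^g)=o(1).$$
Evaluating at $\theta$ shows that the conditional law of the slots is within a factor $1+o(1)$ of a product law, under which each word has probability at least $c$ in each slot. Applying $\Phi$ shows that $\Phi(\ell_y)$ is within $o(1)$ of a constant plus $\sum_j\xi_j$, where $\xi_j=\Phi(F_j(v_j))$.

Under the product law, the $\xi_j$ are independent and bounded. By (A.5), for each $z$, two of the values of $z\cdot\xi_j$ differ by at least $|z|$. If $\xi_j'$ is an independent copy of $\xi_j$, then for $|z|$ below a constant $z_0$,
$$|\mathbf Ee^{iz\cdot\xi_j}|^2=\mathbf E\cos(z\cdot(\xi_j-\xi_j'))\le1-c|z|^2.$$

Esseen's inequality [4] bounds the probability that a random vector with characteristic function $\chi$ lies in a unit cube by $C(k,z_0)\int_{|z|\le z_0}|\chi(z)|\,dz$. For $\sum_j\xi_j$, this bound is $O(B^{-k/2})$. Every value of $\lfloor\Phi(\ell_{X^n})\rfloor$ thus has probability $O(B^{-k/2})$, and the entropy bound follows. □

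## Appendix B

*Proof of Lemma 5.* Flatness gives $|f_y(\theta)-f_y(\theta_0)|\le x+x^2/2$, and hence
$$\left|\ln\frac{Q_\theta(y)}{Q_{\theta_0}(y)}\right|\le2x+x^2.\tag{B.1}$$
For $x\le1$ and $k\le s$, the $k$th derivative of $e^{f_y}$ is at most $CL^ke^{f_y}$, and the same relative bound holds for $\sum_ye^{f_y}$. In this range, therefore, $|D^kQ_\theta(y)|\le CL^kQ_{\theta_0}(y)$.

Let $\mathcal T_y$ be the Taylor polynomial of degree $s-1$ of $\theta\mapsto Q_\theta(y)$ at $\theta_0$. Put $G_y=\mathcal T_y\circ\pi$ and $\mu_0=\mu(\theta_0)$. Then $\sum_yG_y\equiv1$. On the ball of radius $1/L$ about $\mu_0$, we have $|D^kG_y|\le CL^kQ_{\theta_0}(y)$ for $k\le s$.

Let $a>0$ be a small constant. Set $\xi_i=\hat\mu_i-\mu_0$ if this vector has norm at most $a/L$, and $\xi_i=0$ otherwise. Define
$$W(y)=\sum_{k=0}^{s-1}\frac1{k!}D^kG_y(\mu_0)[\xi_1,\ldots,\xi_k].$$
These numbers sum to one. For small $a$,
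$$|W(y)/Q_{\theta_0}(y)-1|\le CL|\xi_1|\le\tfrac12,\tag{B.2}$$
so $W$ is a distribution. Since $\mathbf E\,L|\xi_1|\le C(x+L/\sqrt N)$, (B.1) and (B.2) give the divergence bound.

For the relative error, choose a constant $x_0\in(0,1]$ such that $x\le x_0$ implies $|\mu(\theta)-\mu_0|\le a/(2L)$. If $x>x_0$, the bound follows directly from (B.1) and (B.2). If $x\le x_0$, Hoeffding's inequality gives
$$L\,|\mathbf E\xi_i-(\mu(\theta)-\mu_0)|\le Ce^{-cN/L^2}.$$
The $\xi_i$ are i.i.d., so $\mathbf EW(y)$ is the Taylor polynomial of $G_y$ at $\mu_0$, evaluated at $\mu_0+\mathbf E\xi_1$. Moving the evaluation point to $\mu(\theta)$ changes it by $O(Q_{\theta_0}(y)e^{-cN/L^2})$. Passing then to $G_y(\mu(\theta))=\mathcal T_y(\theta)$, and from there to $Q_\theta(y)$, incurs two Taylor remainders of size $O(Q_{\theta_0}(y)x^s)$. With (B.1), this proves the bound.

Finally, R3 and Hoeffding's inequality give $\Pr\{|\hat\theta-\theta|>u\}\le Ce^{-cNu^2}$. Integrating against this tail, with $N\ge C_0L^2$, gives the two stated means. □

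## Appendix C

*Proof of Lemma 4.* Take $s=40$ and $N=L^4$. For large $L$, an $N$-probe fits in $L^5$ symbols. An $L$-smooth family is $L$-flat at every point. By Lemma 5 with $\theta_0=\hat\theta$, and by R2, there is a channel $W(y|x)$ on the next $L^5$ symbols whose output law given $u$ is
$$\tilde Q_\theta(y)=Q_\theta(y)(1+e_y(\theta)),\qquad\|e_y\|_0\le CL^{-40}.$$

Put $\sigma=L^{-39}$, so that $\|e_y\|_0\le\sigma/2$ for large $L$. Then
$$Q_\theta=(1-\sigma)\tilde Q_\theta+\sigma Q_\theta',\qquad Q_\theta'(y)=Q_\theta(y)\Big(1-\frac{1-\sigma}\sigma e_y(\theta)\Big),\tag{C.1}$$
where $Q'_\theta$ is a distribution between $\frac12Q_\theta$ and $\frac32Q_\theta$.

We claim that $\{Q_\theta'\}$ is $L^7$-smooth. The function
$$1+e_y(\theta)=\sum_xW(y|x)\,\frac{P_\theta(x|u)}{Q_\theta(y)}$$
is a bounded sum of positive terms. By Lemma 1(a), the logarithm of each term has $k$th derivative $O(L^{5k})$. Hence $\|e_y\|_{40}\le CL^{200}$. By (10),
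$$\|e_y/\sigma\|_k\le C\sigma^{-k/40}L^{5k}\le CL^{6k},\qquad k\le40.$$
The claim follows for $L\ge L_0$.

Iterate (C.1), with $L_j=L^{7^j}$ and $\sigma_j=L_j^{-39}$ at level $j=0,1,\ldots$ (in this paragraph the index $0$ refers to the given $L$). The remaining mass tends to zero, so
$$Q_\theta=\sum_{j\ge0}\sigma_0\cdots\sigma_{j-1}(1-\sigma_j)\,\tilde Q_\theta^{(j)}.$$
Draw $j$ with these weights, read $L_j^5$ symbols, and apply the channel of level $j$ only. The output law is exactly $Q_\theta$. The mean length is at most
$$L^5+\sum_j\sigma_jL_{j+1}^5=L^5+\sum_jL_j^{-4}\le L^5+1,$$
and $\mathbf Ej\le\sum_j\sigma_j\le1$. Each passage to a residual multiplies probabilities by at most $3/2$, and so does the final use of Lemma 5. This gives the last assertion. □

*Proof of Lemma 6.* Write the output law of the channel as $P_\theta(y)(1+e_y(\theta))$, and let $\sigma=n^{-K'}$. For large $n$, $\|e_y\|_0\le\sigma/2$. As in the preceding proof, $\|e_y\|_{40}\le Cn^{80}$. Apply (C.1) with $P_\theta$ in place of $Q_\theta$. By (10), the residual family is $L$-smooth with $L=\lceil Cn^2\sigma^{-1/40}\rceil$.

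With probability $1-\sigma$, use the channel. Otherwise, sample the residual by Lemma 4, with an empty past. Condition C2 holds, and for large $n$ the overrun is at most
$$\sigma(L^5+1)=O(n^{10}\sigma^{7/8})\le n^{-K}.$$
Conditioning on the branch shows that the cost exceeds the mutual information of the channel by at most $h_2(\sigma)+\sigma n\log|\mathcal A|=o(1)$, where $h_2$ is the binary entropy function. □
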